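\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MR}{MR}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{Limits of Learning on the Fly:\\ Control with Unknown Drift and Unknown Noise Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a controller must lose when it knows neither the drift of a system nor the covariance of its process noise. The system is the $d$-dimensional integrator with a noisy sensor studied by Gurevich, Goswami, Fefferman and Rowley. We take identity cost weights, zero initial state, isotropic sensor noise of size $\sigma\ge1$ and a horizon $T\ge1$, and allow any process-noise covariance $\Sigma\succeq I$. For all $d$, $T$ and $\sigma$, we find the optimal worst-case multiplicative regret up to universal constants. For $\sigma\ge e$ and $T\ge\sigma\log\sigma$, it is bounded if only the drift is unknown, but has order $1+\min\{(d\sigma/T)^{1/3},\sqrt\sigma\}$ if $\Sigma$ is unknown too. The leading constants in the two asymptotic regimes are $0.545\ldots$ and $1/2$. For zero drift and unknown $\Sigma$, the regret at the worst horizon has order $\min\{\sqrt{d+\log\sigma},\sigma^{2/3}\}$. Affine strategies, which include those arising from Gaussian priors on the drift, pay order $\sigma^{2/3}$ already in dimension one.
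\end{abstract}

\section{Introduction}

Damage to a physical system may add a steady force to its dynamics. It may also make the random disturbances much stronger in some directions. A controller that has to keep working must learn both changes from noisy measurements, and it pays for its mistakes while it learns. One way to grade such a controller is by its \emph{multiplicative regret}, the ratio of its expected cost to that of an optimal controller that knows the parameters.

Filtering with unknown noise statistics is a classical subject \cite{Magill,Mehra}. Eldar and Merhav \cite{EM} minimize a worst-case error ratio under covariance uncertainty, over linear estimators in a static model. No and Weissman \cite{NW} identify the minimax additive regret of causal filtering with a channel capacity. In control, Liu \cite{Liu} classifies the growth in $T$ of the additive regret for partially observed systems with unknown covariances. There the family of models is fixed and compact, and the constants depend on it. Fiechtner and Blanchet \cite{FB} treat an unknown disturbance mean and covariance with a fully observed state, and show that the advantage of nonlinear over affine policies vanishes on long horizons. Carruth et al.\ \cite{Carruth} obtain bounded multiplicative regret for a fully observed scalar system with an unknown growth rate. None of these results determines how the multiplicative price of an unknown covariance depends on the dimension and on the sensor.

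Our starting point is the work of Gurevich, Goswami, Fefferman and Rowley \cite{GGFR} on an unknown drift. They added several dimensions, correlated noise and a noisy sensor to the scalar problem of \cite{FGRW}, and obtained regret-minimizing strategies from Gaussian priors. Their first step normalizes the process-noise covariance to the identity, which requires knowing it. With an exact sensor that knowledge is unnecessary. The strategy of \cite{FGRW}, applied to each coordinate, has the same regret for every dimension and covariance, numerically at most $1.17$. We ask how far the results of \cite{GGFR} can be extended in this way.

We show that no dimension-free extension exists that is uniform in the sensor noise, and we find what replaces it. In the setting described in the abstract, let $\sigma\to\infty$ with $T\ge\sigma\log\sigma$ and $1\ll d\sigma/T\ll\sigma^{3/2}$. With a known covariance, the optimal regret stays bounded. With an unknown covariance $\Sigma\succeq I$, it equals
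\[
(0.545\ldots+o(1))\,(d\sigma/T)^{1/3}.
\]
This is one regime of a formula that holds, up to universal constants, for all $d,T,\sigma\ge1$. The lower bounds apply to all causal strategies, including nonlinear and randomized ones. We also show that affine strategies, and hence all the Gaussian-prior strategies of \cite{GGFR}, can be exponentially worse than optimal when the covariance is unknown.

Section~\ref{sec:form} states the problem and reduces it to filtering. Section~\ref{sec:strategy} constructs a strategy. Section~\ref{sec:regret} gives the lower bounds and the resulting formulas for the regret. Section~\ref{sec:concl} discusses what remains open. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

The state $q\in\R^d$ and the measurement $y\in\R^d$ obey
\begin{equation}
dq=(a+u)\,dt+\Sigma^{1/2}dW,\qquad dy=q\,dt+\sigma\,dV,\qquad q(0)=y(0)=0,
\end{equation}
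where $W$ and $V$ are independent standard Brownian motions. The cost is
\begin{equation}
J(u;a,\Sigma)=\E\int_0^T\big(|q|^2+|u|^2\big)\,dt .
\end{equation}
This is the model of \cite{GGFR} with identity weights, isotropic sensor noise, a known initial state and no preliminary observation phase. Throughout, $T\ge1$ and $\sigma\ge1$ are known, $a\in\R^d$, and $\Sigma\succeq I$. Thus $\sigma$ measures the sensor noise against the weakest process noise that is allowed.

A controller knows its own inputs, so it can form
\[
U(t)=\int_0^tu(t')\,dt',\qquad z(t)=y(t)-\int_0^tU(t')\,dt'.
\]
The process $z$ does not depend on the control. A \emph{strategy} is a nonanticipating functional $u$ of $z$, and possibly of an independent random seed, with square-integrable paths. It is \emph{affine} if $u(t)=u_0(t)+\int_0^tk(t,t')\,dz(t')$ with deterministic $u_0$ and $k$. A Gaussian prior on $a$, together with any assumed value of $\Sigma$, gives a Kalman filter and hence an affine strategy.

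The letter $C$, and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$, are universal.

\subsection{Three Agnostic Problems}

Let $J_o(a,\Sigma)=\inf_uJ(u;a,\Sigma)$ be the cost of an opponent who knows both parameters and uses the same sensor. According to what is hidden from us, we define
\begin{gather*}
\MR_a=\sup_{\Sigma\succeq I}\,\inf_u\,\sup_a\frac{J(u;a,\Sigma)}{J_o(a,\Sigma)},\qquad
\MR_\Sigma=\inf_u\,\sup_{\Sigma\succeq I}\frac{J(u;0,\Sigma)}{J_o(0,\Sigma)},\\
\MR_{a,\Sigma}=\inf_u\,\sup_{a,\ \Sigma\succeq I}\frac{J(u;a,\Sigma)}{J_o(a,\Sigma)}.
\end{gather*}
The first is the problem of \cite{GGFR}, at the worst known covariance. Clearly $\MR_{a,\Sigma}\ge\max\{\MR_a,\MR_\Sigma\}$. As in \cite[Theorem 1]{GGFR}, every prior $\mu$ on the parameters gives a lower bound for every strategy:
\begin{equation}\label{eq:bayes}
\sup\frac{J}{J_o}\ \ge\ \frac{\int J\,d\mu}{\int J_o\,d\mu}.
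\end{equation}

\subsection{The Control Problem Is a Filtering Problem}

Write $\ell(x)=\log\cosh x$, and set
\[
\eps=T/\sigma,\qquad \varphi=\ell(\eps),\qquad b=T^{3/2}a/\sigma,\qquad \Theta=\eps\,\Sigma^{1/2}\succeq\eps I .
\]
The rescaled observation $Z(s)=z(Ts)/(\sigma\sqrt T)$ satisfies
\begin{equation}\label{eq:channel}
dZ=\xi\,ds+d\tilde V,\qquad \xi(s)=bs+\Theta B(s),\qquad 0\le s\le1,
\end{equation}
with independent standard Brownian motions $B$ and $\tilde V$. A \emph{filter} $\hat\xi$ is a nonanticipating functional of $Z$ and the seed, and $\|\cdot\|$ is the norm of $L^2[0,1]$. Let $\theta_1,\dots,\theta_d$ be the eigenvalues of $\Theta$, and put
\[
N=N(b,\Theta)=\frac{|b|^2}{T^2}+\sum_{i=1}^d\Big(\frac{\theta_i^2}{T}+\ell(\theta_i)\Big).
\]
Note that $\sum_i\ell(\theta_i)\ge d\varphi$. Finally, let $h(s)=\tanh(T(1-s))$, let $\rho\in(0,1)$ maximize $\rho h(\rho)$, and put
\[
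\kappa=\min\Big\{1-\frac{\tanh T}{T},\ \frac{\ell(T)}{T},\ \rho^2h(\rho)^2\Big\}.
\]
Then $1\lesssim\kappa\le1$ for $T\ge1$, and $\kappa\to1$ as $T\to\infty$.

\begin{theorem}\label{thm:reduce}
\begin{enumerate}
\item[(a)] $\kappa N\le J_o/\sigma^2\le N$.
\item[(b)] Every filter yields a strategy with $J/J_o\le1+(\sqrt K+1)^2/\kappa$ at all parameters for which $\E\|\hat\xi-\xi\|^2\le KN$.
\item[(c)] Every strategy yields a filter whose error $\mathcal E=h(\rho)^2\,\E\int_0^\rho|\hat\xi-\xi|^2ds$ satisfies $J/\sigma^2\gtrsim\mathcal E$ at all parameters, and $J/\sigma^2\ge\mathcal E$ when $b=0$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:reduce}. \end{proof}

\subsection{The Scales of the Regret}

Our answers are expressed through $L=\max\{1,\log(1/\varphi)\}$ and
\begin{equation}\label{eq:FG}
F=\frac{\log(1+T^2\varphi)}{\varphi},\quad G_2=\Big(\frac T\varphi\Big)^{1/2},\quad G_3=\Big(\frac d\varphi\Big)^{1/3},\quad G=\min\big\{T,\,G_2,\,G_3,\,\sqrt{d+L}\big\}.
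\end{equation}
For the exact asymptotics, let $R$ be the least positive number such that
\begin{equation}\label{eq:R}
\log(1+x^2)\le2x\,(R/G_3)^{3/2}+4x^2\,(R/G_2)^2\qquad\text{for all }x>0 .
\end{equation}
Let $\zeta=\int_0^1B_1(s)^2ds$, and define the constants
\[
\gamma=\max_{x>0}\frac{\log(1+x^2)}{x}=0.8047\ldots,\qquad c_*=\Big(\frac\gamma2\Big)^{2/3}=0.545\ldots,\qquad c_0=\sup_{x>0}\frac{\E\min\{1,x^2\zeta\}}{x}.
\]
Using one term of \eqref{eq:R} at a time shows that $R\le\min\{c_*G_3,G_2/2\}$. Taking $x=1$ then shows that $R\asymp\min\{G_2,G_3\}$. Taking for $x$ the maximizer that defines $\gamma$, or an arbitrarily small fixed number, gives respectively
\begin{equation}\label{eq:Rlim}
R\sim c_*G_3\ \text{ if }G_3/G_2\to0,\qquad R\sim G_2/2\ \text{ if }G_2/G_3\to0 .
\end{equation}

\section{A Bayesian Strategy for Unknown $a$ and $\Sigma$}\label{sec:strategy}

A strong source of noise has a direction in $\R^d$ and a profile in time. Our prior treats the direction as Gaussian and lists the possible profiles. The resulting filter is a posterior-weighted bank of linear filters, in the spirit of \cite{Magill}.

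Let $\Gamma$ be the covariance operator of scalar Brownian motion on $L^2[0,1]$. It has orthonormal eigenfunctions $\psi_k$ and eigenvalues $\lambda_k=\pi^{-2}(k-\frac12)^{-2}$, $k\ge1$. Write $f\otimes f$ for the operator $\langle f,\cdot\rangle f$, and let $\iota(s)=s$. On the countable set of finite sums $w=\sum_kw_k\psi_k$ with $w_k\in\mathbb Z$, define the probability distribution
\begin{equation}\label{eq:code}
\mathsf p(w)=\sum_{\nu=1}^\infty2^{-\nu}\prod_{k=1}^\infty\frac1{1+2\nu^2\lambda_k}\Big(\frac{\nu^2\lambda_k}{1+\nu^2\lambda_k}\Big)^{|w_k|}.
\end{equation}

Put $v=3T^2\varphi$ and fix $n\ge0$. We define a prior on signal paths in three steps. Draw an integer $r\ge0$ with probability $(1-e^{-L})e^{-Lr}$. Draw profiles $w^1,\dots,w^r$ independently from $\mathsf p$. Then draw the $d$ coordinates of the signal independently from the centered Gaussian law with covariance
\begin{equation}\label{eq:M}
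M=v\,\iota\otimes\iota+n^2\Gamma+\frac1d\sum_{i=1}^rw^i\otimes w^i .
\end{equation}
The three terms account for the drift, the weak sources of noise and the strong ones. Let $\hat\xi(s)$ be the posterior mean of $\xi(s)$ given $Z$ on $[0,s]$. The strategy supplied by Theorem~\ref{thm:reduce}(b) is
\[
u(t)=-\tanh(T-t)\,\hat q(t),\qquad \hat q(t)=U(t)+\sigma T^{-1/2}\,\hat\xi(t/T).
\]

\begin{theorem}\label{thm:upper}
Let $R_1=\max\{R,1\}$. For all $b$ and all $\Theta\succeq\eps I$, this filter satisfies $\E\|\hat\xi-\xi\|^2\le KN$, where
\begin{enumerate}
\item[(a)] $K=F+\min\big\{T/2+4,\ c_0\sqrt{2L}+C(\sqrt d+L^{1/4})\big\}$ if $n=0$;
\item[(b)] $K=F+R_1+CR_1^{2/3}$ if $R_1\varphi\ge1$ and $n=R_1^{2/3}\varphi$.
\end{enumerate}
For $b=0$, the filter with $v=0$ satisfies the same bounds without the term $F$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\section{Limits of Agnostic Control: The Optimal Regret}\label{sec:regret}

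\subsection{Unfavorable Priors}

Our main example is the random covariance
\begin{equation}\label{eq:wishart}
\Theta^2=\eps^2I+\omega^2AA^{\mathsf T},
\end{equation}
where $A$ is a $d\times r$ matrix of independent standard Gaussians. The opponent knows $A$, and has only $r$ strong scalar signals to track. We must learn the $dr$ entries of $A$, and this is expensive even if we are told the paths of all $r$ signals in advance. This example gives part (b) below. Part (a) comes from a Gaussian drift, and part (c) from a single strong source that is present with small probability.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] $\MR_a\gtrsim F$.
\item[(b)] Let $j\ge1$ be an integer, $x>0$, and $r_0=j(1+x^{-2})$. Then
\[
\MR_\Sigma\ge\kappa\,\frac{\max\big\{j+r_0\log(1+x^2)-2\log j-4,\ \E\log(1+4x^2\zeta)\big\}}{\varphi+\eps^2/T+\lceil r_0\rceil\big(2x\sqrt{j/d}+4x^2j/T\big)} .
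\]
\item[(c)] Suppose $d\varphi<1$. Let $D=2\log\frac1{d\varphi}$, $x>0$, and $\theta=x\sqrt D$. Then
\[
\MR_\Sigma\ge\frac{\kappa D\,\E\min\{1,x^2\zeta\}-2\theta-2}{C+\theta+\theta^2/T}.
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\subsection{Minimizing Multiplicative Regret}

The upper and lower bounds match for all values of the parameters.

\begin{theorem}\label{thm:main}
For all $d\ge1$, $T\ge1$ and $\sigma\ge1$,
\[
\MR_a\asymp1+F,\qquad \MR_\Sigma\asymp1+G,\qquad \MR_{a,\Sigma}\asymp1+F+G .
\]
Along any sequence of triples $(d,T,\sigma)$ with $R\to\infty$ and $R\varphi\to\infty$, we have $\MR_\Sigma\sim R$. If in addition $F=o(R)$, then $\MR_{a,\Sigma}\sim R$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The first formula gives the order of the regret in the problem studied numerically in \cite{GGFR}, for zero initial state. It does not involve $d$. The contrast with an unknown covariance is clearest on horizons long enough for the drift to be harmless.

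\begin{corollary}\label{cor:long}
If $\sigma\ge e$ and $T\ge\sigma\log\sigma$, then
\[
\MR_a\asymp1,\qquad \MR_{a,\Sigma}\asymp1+\min\big\{(d\sigma/T)^{1/3},\sqrt\sigma\big\}.
\]
If moreover $\sigma\to\infty$ and $d\sigma/T\to\infty$, then
\[
\MR_{a,\Sigma}\sim\begin{cases}c_*\,(d\sigma/T)^{1/3}&\text{if }d/(T\sqrt\sigma)\to0,\\[2pt] \frac12\sqrt\sigma&\text{if }d/(T\sqrt\sigma)\to\infty.\end{cases}
\]
\end{corollary}
\begin{proof}
Here $\eps\ge\log\sigma\ge1$. Hence $\varphi\asymp\eps$, with $\varphi\sim\eps$ as $\sigma\to\infty$, and $F\lesssim\eps^{-1}\log(1+\sigma^2\eps^3)\lesssim1$. Also $G_2\asymp\sqrt\sigma\le T$ and $G_3\lesssim\sqrt d$. Now apply Theorem~\ref{thm:main} and \eqref{eq:Rlim}.
\end{proof}

Next we let the horizon be chosen against us.

\begin{theorem}\label{thm:horizon}
For all $d\ge1$ and $\sigma\ge1$,
\[
\sup_{T\ge1}\MR_\Sigma\asymp\min\big\{\sqrt{d+\log\sigma},\ \sigma^{2/3}\big\}.
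\]
For fixed $d$, $\ \sup_{T\ge1}\MR_\Sigma\sim2c_0\sqrt{\log\sigma}$ as $\sigma\to\infty$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:horizon}. \end{proof}

\subsection{Performance of Affine Strategies}

Define $\MR_\Sigma^{\rm aff}$ in the same way as $\MR_\Sigma$, but with the infimum restricted to affine strategies.

\begin{theorem}\label{thm:affine}
For all $d,T,\sigma\ge1$, we have $\MR_\Sigma^{\rm aff}\asymp\min\{T,G_2\}$, and hence $\sup_{T\ge1}\MR_\Sigma^{\rm aff}\asymp\sigma^{2/3}$. If $T\varphi\to\infty$ and $T/\varphi\to\infty$, then $\MR_\Sigma^{\rm aff}\sim G_2/2$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:affine}. \end{proof}

Thus in fixed dimension, nonlinear strategies reduce the worst-horizon regret from order $\sigma^{2/3}$ to order $\sqrt{\log\sigma}$. For every $T\ge\sigma$, each Gaussian-prior strategy has worst-case regret $\gtrsim\sqrt\sigma$ over $\Sigma\succeq I$, however the prior is tuned. In very high dimension the gap closes: in the last case of Corollary~\ref{cor:long}, no strategy improves on the affine value $\frac12\sqrt\sigma$ at leading order.

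\section{Conclusions}\label{sec:concl}

The features that \cite{GGFR} added to the scalar drift problem interact strongly once the covariance is unknown. With an exact sensor, or with a known covariance, the order of the regret is independent of the dimension. With a noisy sensor and an unknown covariance, the regret on long horizons grows like $d^{1/3}$, until it reaches the value attained by a fixed Kalman filter. The Bayesian approach proposed in \cite{GGFR} still attains the optimal order, provided that the Gaussian prior is replaced by a mixture over time profiles.

Several questions remain. We have not identified an exactly minimax strategy at finite parameter values, and we give no efficient implementation of our filter. We have also not treated anisotropic sensors or costs, or covariance classes with a known upper bound.

\appendix

\section{Standard Facts}\label{app:facts}

The product formula $\cosh x=\prod_k(1+\lambda_kx^2)$ gives
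\begin{equation}\label{eq:prod}
\log\det(I+x^2\Gamma)=\ell(x),\qquad \tr\Gamma(I+x^2\Gamma)^{-1}=\frac{\tanh x}{2x},\qquad \sum_{|\beta|=j}\ \prod_{k\in\beta}\lambda_k=\frac1{(2j)!},
\end{equation}
where $\beta$ runs over sets of $j$ positive integers. In particular $\E\zeta=\tr\Gamma=\frac12$. For $x\ge0$ we have $\ell(x)\asymp\min\{x,x^2\}$ and $x-\log2\le\ell(x)\le x$. Consequently, for $\tau\ge1$,
\begin{equation}\label{eq:ell}
x^2\lesssim\tau\,\ell(x)\ \text{ if }x\le\tau,\qquad x\le(1+C/\tau)\,\ell(x)\ \text{ if }x\ge\tau .
\end{equation}
Since $\eps^2/T=\eps/\sigma\le\min\{\eps,\eps^2\}$ and $\eps^2\lesssim\varphi+\varphi^2$,
\begin{equation}\label{eq:eps}
\eps^2/T\lesssim\varphi,\qquad\text{and}\qquad \eps^2/T=o(\varphi)\ \text{ if }T\to\infty\text{ and }T/\varphi\to\infty .
\end{equation}

On positive trace-class operators, the function $M\mapsto\log\det(I+M)$ is increasing, concave and subadditive, and it is at least $\tr M(I+M)^{-1}$. Concavity gives $\log\det(I+\rho^2M)\ge\rho^2\log\det(I+M)$, and in particular $\ell(\rho x)\ge\rho^2\ell(x)$. For finitely many functions $f_i=\sum_kf_{ik}\psi_k$, the Cauchy--Binet formula gives
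\begin{equation}\label{eq:CB}
\det\Big(I+\sum_if_i\otimes f_i\Big)=\sum_{|\alpha|=|\beta|}\Big[\det(f_{ik})_{i\in\alpha,\,k\in\beta}\Big]^2 ,
\end{equation}
where the empty minor is $1$.

We use two published results on the channel $dZ=\xi\,ds+d\tilde V$, where $\xi$ is independent of $\tilde V$.

\medskip\noindent\textbf{Duncan's theorem \cite{Duncan}.} \emph{If $\E\|\xi\|^2<\infty$, the minimum of $\E\int_0^\rho|\hat\xi-\xi|^2ds$ over filters is twice the mutual information between $\xi$ and $Z$ on $[0,\rho]$.} For a Gaussian signal with covariance $M$ on $[0,\rho]$, this minimum is therefore $\log\det(I+M)$.

\medskip\noindent\textbf{Weissman's theorem \cite{Weissman}, for a deterministic input.} \emph{Let $\hat\xi$ be the causal posterior mean under a prior with $\E\|\xi\|^2<\infty$, and let $Q$ be the law of $Z$ under that prior. If the true signal is a fixed $\xi\in L^2$, with output law $P_\xi$, then $\E\|\hat\xi-\xi\|^2=2\KL(P_\xi\|Q)$.}

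\medskip
For a scalar centered Gaussian prior with covariance $M$, diagonalizing $M$ gives
\begin{equation}\label{eq:KL}
2\KL(P_\xi\|Q)=\log\det(I+M)-\tr M(I+M)^{-1}+\|\xi\|_M^2,\qquad \|f\|_M^2:=\langle f,(I+M)^{-1}f\rangle .
\end{equation}
If $M\succeq v\,\iota\otimes\iota$, then $\|\iota\|_M^2\le1/(3+v)$. For $v=3T^2\varphi$, the inequality $F\ge T^2/(1+T^2\varphi)$ gives
\begin{equation}\label{eq:drift}
d\log\det(I+v\,\iota\otimes\iota)+\frac{|b|^2}{3+v}\le F\Big(d\varphi+\frac{|b|^2}{T^2}\Big)\le FN .
\end{equation}

\section{Proof of Theorem~\ref{thm:reduce}}\label{app:reduce}

Let $g(s)=1-\operatorname{sech}(T(1-s))$. With $h$ and $g$ evaluated at $s=t/T$, apply It\^o's formula to
\[
h|q|^2+2g\,q\cdot a+\big(T-t-\tanh(T-t)\big)|a|^2+\ell(T-t)\tr\Sigma .
\]
This is the full-information value function of \cite{FGRW}. Completing the square gives
\[
J=(T-\tanh T)|a|^2+\ell(T)\tr\Sigma+\E\int_0^T|u+hq+ga|^2dt .
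\]
We have $q(t)=U(t)+\sigma T^{-1/2}\xi(t/T)$. Set
\[
\eta(s)=-\sigma^{-1}\sqrt T\,\big(u(Ts)+h(s)U(Ts)\big).
\]
The map $u\mapsto\eta$ is linear, causal and bounded on $L^2$. So is its inverse, which is found by solving a linear ODE for $U$. Hence $\eta$ ranges over all filters, and
\begin{equation}\label{eq:J}
\frac J{\sigma^2}=\Big(1-\frac{\tanh T}T\Big)\frac{|b|^2}{T^2}+\frac{\ell(T)}T\,\frac{\tr\Theta^2}T+\E\|\eta-h\xi-gb/T\|^2 .
\end{equation}
Both sides are infinite if $\E\int|u|^2=\infty$.

(a) The opponent takes $\eta=h\hat\xi+gb/T$, where $\hat\xi$ is the Kalman filter. Its error covariance solves $P'=\Theta^2-P^2$ with $P(0)=0$, so $P(s)=\Theta\tanh(s\Theta)$. The last term of \eqref{eq:J} is then $\sum_i\int_0^1h^2\theta_i\tanh(s\theta_i)\,ds$. The $i$th summand is at most $\ell(\theta_i)$, and at least $h(\rho)^2\ell(\rho\theta_i)\ge\kappa\,\ell(\theta_i)$.

(b) Take $\eta=h\hat\xi$. The first two terms of \eqref{eq:J} sum to at most $J_o/\sigma^2$. The last is at most $(\sqrt{KN}+|b|/T)^2\le(\sqrt K+1)^2N$. Now use (a).

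(c) Take $\hat\xi=\eta/h$ on $[0,\rho]$, so that $\mathcal E\le\E\|\eta-h\xi\|^2$. For $b=0$ this is at most $J/\sigma^2$. In general it is at most $2\E\|\eta-h\xi-gb/T\|^2+2|b|^2/T^2\le2J/(\kappa\sigma^2)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For $f\in L^2$, let $[f]$ be obtained by rounding each coefficient $\langle f,\psi_k\rangle$ to an integer, toward zero. Only finitely many coefficients survive. The prior is invariant under orthogonal maps of $\R^d$, so we may assume that $\Theta$ is diagonal. Then $\xi_i=b_i\iota+f_i$, where the processes $f_i=\theta_iB_i$ are independent. For a set $S$ of indices, put
\[
M_S=\frac1d\sum_{i\in S}[f_i]\otimes[f_i].
\]

\begin{lemma}\label{lem:code}
If $\theta_i\ge1$, then $\E\|f_i-[f_i]\|^2\lesssim\theta_i$ and $\E\log\big(1/\mathsf p([f_i])\big)\lesssim\theta_i$.
\end{lemma}
\begin{proof}
Let $\nu=\lceil\theta_i\rceil$ and $x_k=\nu^2\lambda_k$. The coefficient $f_{ik}$ is a centered Gaussian with variance at most $x_k$, and $\sum_k\min\{1,x_k\}\lesssim\ell(\nu)\lesssim\theta_i$. The rounding error is at most $\min\{1,|f_{ik}|\}$, which gives the first bound.

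The rounded coefficient $w_k$ vanishes when $|f_{ik}|<1$. Hence $|w_k|\le\min\{f_{ik}^2,f_{ik}^4\}$ and $\E|w_k|\le\min\{x_k,3x_k^2\}$. Keeping only the term $\nu$ of \eqref{eq:code}, we obtain
\[
\E\log\frac1{\mathsf p([f_i])}\le\nu\log2+\ell(\sqrt2\,\nu)+\sum_k\E|w_k|\log\Big(1+\frac1{x_k}\Big)\lesssim\nu+\sum_k\min\{1,x_k\}\lesssim\theta_i.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:risk}
Let $0<\delta\le1$ and $\tau\ge1$. Let $S\subset\{i:\theta_i\ge\tau\}$ be a set that may depend on $\|f_1\|,\dots,\|f_d\|$. Then
\begin{multline}\label{eq:risk}
\E\|\hat\xi-\xi\|^2\le(F+4)N+d\,\ell(n)+\frac C\delta\sum_{\theta_i\ge\tau}\theta_i\\
+\E\Big[(1+\delta)\,d\log\det(I+M_S)+2L|S|+\sum_{i\notin S}\|f_i\|_{n^2\Gamma}^2\Big].
\end{multline}
If $b=0$ and $v=0$, the term $F$ can be omitted.
\end{lemma}
\begin{proof}
Condition on $B$ and apply Weissman's theorem. As in the usual two-part coding argument \cite{BC}, we bound the mixture $Q$ from below by a single weighted component. We choose the one whose profiles are the $[f_i]$, $i\in S$, so that $M=v\,\iota\otimes\iota+n^2\Gamma+M_S$. We have $-2\log(1-e^{-L})\le4e^{-L}\le4\varphi\le4N$. By \eqref{eq:KL}, the conditional risk is therefore at most
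\[
4N+\sum_{i\in S}\Big(2L+2\log\frac1{\mathsf p([f_i])}\Big)+d\log\det(I+M)-d\tr M(I+M)^{-1}+\sum_{i=1}^d\|b_i\iota+f_i\|_M^2 .
\]
The operator $M$ is unchanged when $B$ is replaced by $-B$. Hence the cross terms between $b_i\iota$ and $f_i$ have mean zero. Split $\log\det(I+M)$ into three terms by subadditivity. The terms that involve $\iota$ contribute at most $FN$ by \eqref{eq:drift}, and nothing if $b=0$ and $v=0$. The term $n^2\Gamma$ contributes $d\,\ell(n)$.

For $i\notin S$ we use $\|f_i\|_M\le\|f_i\|_{n^2\Gamma}$. For $i\in S$ we use
\[
\|f_i\|_M^2\le(1+\delta)\|[f_i]\|_M^2+\frac2\delta\|f_i-[f_i]\|^2 .
\]
Now $\sum_{i\in S}\|[f_i]\|_M^2=d\tr M_S(I+M)^{-1}$. This is at most $d\tr M(I+M)^{-1}$, and it is also at most $d\tr M_S(I+M_S)^{-1}\le d\log\det(I+M_S)$. Therefore
\[
(1+\delta)\sum_{i\in S}\|[f_i]\|_M^2-d\tr M(I+M)^{-1}\le\delta\,d\log\det(I+M_S).
\]
The rounding errors and the terms $\log(1/\mathsf p)$ are nonnegative. We may thus sum them over all $i$ with $\theta_i\ge\tau$ and apply Lemma~\ref{lem:code}.
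\end{proof}

\begin{lemma}\label{lem:det}
For every deterministic set $S$ and every $m>0$,
\[
\E\log\det(I+M_S)\le m+\sum_{i\in S}\log\Big(1+\frac{\theta_i^2}{4md}\Big).
\]
\end{lemma}
\begin{proof}
The coefficients of the functions $[f_i]$ are independent and symmetric, with variances at most $\theta_i^2\lambda_k$. A $j\times j$ minor of these coefficients thus has second moment at most $j!\prod_{i\in\alpha}\theta_i^2\prod_{k\in\beta}\lambda_k$. By \eqref{eq:CB} and \eqref{eq:prod},
\[
\E\det(I+M_S)\le\sum_{\alpha\subset S}\frac{|\alpha|!}{(2|\alpha|)!}\prod_{i\in\alpha}\frac{\theta_i^2}d .
\]
For $j\ge1$, we have $\log\frac{(2j)!}{j!}\ge\int_j^{2j}\log t\,dt=j\log(4j/e)$ and $(em/j)^j\le e^m$. Hence $j!/(2j)!\le e^m(4m)^{-j}$, which also holds for $j=0$. The sum is therefore at most $e^m\prod_{i\in S}\big(1+\theta_i^2/(4md)\big)$, and Jensen's inequality finishes the proof.
\end{proof}

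\begin{proof}[Proof of part (a)]
Here $n=0$. First take $S=\emptyset$ and $\tau>\max\{1,\theta_1,\dots,\theta_d\}$. Then \eqref{eq:risk} gives the bound $(F+4)N+\frac12\tr\Theta^2\le(F+4+T/2)N$.

Next take $\delta=1$, $\tau=L^{1/4}$, and $S=\{i:\theta_i\ge\tau,\ \|f_i\|^2>2L\}$. Subadditivity and $\log(1+x^2)\le x$ give
\[
\E\,d\log\det(I+M_S)\le\E\sum_{i\in S}d\log\big(1+\|f_i\|^2/d\big)\le\sqrt d\sum_{\theta_i\ge\tau}\theta_i .
\]
In the last two terms of \eqref{eq:risk}, an index with $\theta_i\ge\tau$ contributes $\E\min\{2L,\theta_i^2\zeta\}\le c_0\sqrt{2L}\,\theta_i$. An index with $\theta_i<\tau$ contributes $\theta_i^2/2$. By \eqref{eq:ell}, the total is at most $\big(F+c_0\sqrt{2L}+C\sqrt d+CL^{1/4}\big)N$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $m=R_1\varphi\ge1$ and $\delta=R_1^{-1/3}$, so that $n=\delta m$. Take $\tau=m/\delta$ and $S=\{i:\theta_i\ge\tau\}$.

We first bound the minor terms of \eqref{eq:risk}. We have $d\,\ell(n)\le dn\le R_1^{2/3}N$. For $i\notin S$, \eqref{eq:prod} and \eqref{eq:ell} give
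\[
\E\|f_i\|_{n^2\Gamma}^2\le\frac{\theta_i^2}{2n}\lesssim\frac\tau n\,\ell(\theta_i)=R_1^{2/3}\ell(\theta_i).
\]
Since $\varphi\ge1/R_1$, we have $L\le1+\log R_1$. Hence $2L|S|+\frac C\delta\sum_{i\in S}\theta_i\lesssim R_1^{1/3}N$.

For the main term, note that \eqref{eq:R} remains true with $R_1$ in place of $R$. At $x=\theta_i/(2\sqrt{md})$ it reads $d\log(1+x^2)\le R_1(\theta_i+\theta_i^2/T)$. Lemma~\ref{lem:det} therefore gives
\[
\E\,d\log\det(I+M_S)\le R_1\Big[\sum_{i\notin S}\varphi+\sum_{i\in S}\Big(\varphi+\theta_i+\frac{\theta_i^2}T\Big)\Big].
\]
For $i\notin S$ we use $\varphi\le\ell(\theta_i)$. For $i\in S$ we have $\varphi+\log2\le2m\le2\delta\theta_i\lesssim\delta\,\ell(\theta_i)$, so $\varphi+\theta_i\le(1+C\delta)\ell(\theta_i)$. The main term of \eqref{eq:risk} is thus at most $(1+\delta)(1+C\delta)R_1N\le(R_1+CR_1^{2/3})N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

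In each part we choose a prior and use \eqref{eq:bayes} with Theorem~\ref{thm:reduce}(a) and (c). It suffices to bound the prior average $\bar{\mathcal E}$ of $\mathcal E$ from below, for an arbitrary filter, and the prior average $\bar N$ of $N$ from above. The quantity $\bar{\mathcal E}$ depends on the prior only through the law of $\xi$. We may therefore realize $\xi$ in any convenient way, and give the filter extra information.

\subsection*{Part (a)}
Take $\Theta=\eps I$ and $b\sim\mathcal N(0,T^2\varphi I)$. Then $\bar N\lesssim d\varphi$ by \eqref{eq:eps}. The coordinates of $\xi$ are independent Gaussian processes, each with covariance at least $T^2\varphi\,\iota\otimes\iota$. Since $\rho\gtrsim1$ and $h(\rho)\gtrsim1$, Duncan's theorem gives
\[
\bar{\mathcal E}\ge h(\rho)^2\,d\log\big(1+T^2\varphi\rho^3/3\big)\gtrsim d\varphi F .
\]

\subsection*{Part (b)}
Take $b=0$ and the prior \eqref{eq:wishart}, with $r=\lceil r_0\rceil$ and $\omega=2x\sqrt j$. Let $A_1,\dots,A_r$ be the columns of $A$. By subadditivity,
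\[
\sum_i\ell(\theta_i)=\sum_k\log\det(I+\lambda_k\Theta^2)\le d\varphi+\sum_{i=1}^r\ell(\omega|A_i|).
\]
Since $\E|A_i|\le\sqrt d$, it follows that
\begin{equation}\label{eq:Nbar}
\bar N\le d\Big[\varphi+\frac{\eps^2}T+r\Big(\frac\omega{\sqrt d}+\frac{\omega^2}T\Big)\Big].
\end{equation}

Realize the signal as $\xi=\eps B'+\omega AB''$, where $B'$ and $B''$ are standard Brownian motions in $\R^d$ and $\R^r$, and $A,B',B''$ are independent. Reveal $B'$ and $B''$ to the filter. Given these paths, the coordinates of $\xi$ are independent Gaussian processes, each with covariance $\omega^2\sum_iB_i''\otimes B_i''$. The Gram matrix of the $B_i''$ on $[0,\rho]$ has the law of $\rho^2$ times their Gram matrix on $[0,1]$. Duncan's theorem and concavity give
\begin{equation}\label{eq:Ebar}
\bar{\mathcal E}\ge\kappa\,d\,\Delta,\qquad \Delta:=\E\log\det\Big(I+\omega^2\sum_{i=1}^rB_i''\otimes B_i''\Big),
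\end{equation}
where the operator now acts on $L^2[0,1]$. Keeping one term of the sum shows that $\Delta\ge\E\log(1+4x^2\zeta)$.

For the other bound on $\Delta$, we use a device from the study of multiple-antenna channels \cite{Oyman}. Write $B_i''=\sum_k\sqrt{\lambda_k}\,g_{ik}\psi_k$ with independent standard Gaussians $g_{ik}$. In \eqref{eq:CB}, keep only the minors of size $j$. Their sum is a weighted sum of the identically distributed variables $[\det(g_{ik})_{i\in\alpha,k\in\beta}]^2$. By \eqref{eq:prod}, the total weight is $\binom rj\omega^{2j}/(2j)!$.

Each of these variables has the law of a product $\chi_1^2\chi_2^2\cdots\chi_j^2$ of independent chi-square variables. We have $\E\log\chi_1^2>-2$. For $l\ge2$ we have $\E\log\chi_l^2\ge\log(l-1)$, because the digamma function at $l/2$ exceeds $\log\frac{l-1}2$. Concavity of the logarithm, applied to the weighted sum, now gives
\[
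\Delta\ge\log\Big[\binom rj\frac{\omega^{2j}}{(2j)!}\Big]+\log(j-1)!-2
=\log\frac{r!}{(r-j)!}+j\log(4jx^2)-\log(2j)!-\log j-2 .
\]
Since $r\ge r_0$ and $r_0-j=j/x^2$,
\[
\log\frac{r!}{(r-j)!}\ge\int_{r_0-j}^{r_0}\log t\,dt=r_0\log(1+x^2)+j\log\frac j{x^2}-j .
\]
Also $\log(2j)!\le j\log(4j^2)-2j+1+\frac12\log(2j)$. Combining these estimates yields
\[
\Delta\ge j+r_0\log(1+x^2)-2\log j-4 .
\]
Dividing \eqref{eq:Ebar} by \eqref{eq:Nbar} proves (b).

\subsection*{Part (c)}
This prior is a form of the flash signaling used in low-power communication \cite{Verdu}. Let $p=d\varphi$, let $\chi$ be a Bernoulli variable with mean $p$, and let $\mathbf e\in\R^d$ be a unit vector. Take $b=0$ and $\Theta^2=\eps^2I+\chi\theta^2\mathbf e\mathbf e^{\mathsf T}$. Subadditivity and \eqref{eq:eps} give $\bar N\le p\,(C+\theta+\theta^2/T)$.

Realize $\xi=\eps B'+\chi\theta B''\mathbf e$ with $B''$ scalar, and reveal $B'$ and $B''$. Given these paths, let $P_0$ and $P_1$ be the laws of $Z$ on $[0,\rho]$ for $\chi=0$ and $\chi=1$. Under $P_1$, the log-likelihood ratio $\Lambda=\log(dP_1/dP_0)$ satisfies $2\Lambda=X+2\sqrt X\,Y$. Here $Y$ is an independent standard Gaussian, and $X=\theta^2\int_0^\rho(B'')^2ds$ has the law of $\rho^2\theta^2\zeta$.

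The conditional mutual information is at least $p\KL\big(P_1\,\|\,pP_1+(1-p)P_0\big)$. By Duncan's theorem, the average error on $[0,\rho]$ is therefore at least
\begin{align*}
-2p\,\E\log\big(p+e^{-\Lambda}\big)&\ge p\,\big(\E\min\{D,2\Lambda\}-2\log2\big)\\
&\ge p\,\big(\rho^2\,\E\min\{D,\theta^2\zeta\}-2\theta-2\big).
\end{align*}
Multiplying by $h(\rho)^2$ gives $\bar{\mathcal E}\ge p\,\big(\kappa D\,\E\min\{1,x^2\zeta\}-2\theta-2\big)$, which proves (c). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Upper bounds.} Suppose first that $\Sigma$ is known. In an eigenbasis of $\Theta$, use the Gaussian prior with covariance $v\,\iota\otimes\iota+\theta_i^2\Gamma$ in coordinate $i$. The trace term in \eqref{eq:KL} absorbs $\E\|\theta_iB_i\|_M^2$. By subadditivity and \eqref{eq:drift}, the risk is at most $FN+\sum_i\ell(\theta_i)\le(F+1)N$. Theorem~\ref{thm:reduce}(b) gives $\MR_a\lesssim1+F$.

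Now let $\Sigma$ be unknown. If $R_1\varphi\ge1$, we choose the better of the two filters in Theorem~\ref{thm:upper}. Since $R\asymp\min\{G_2,G_3\}$, this gives $\MR_\Sigma\lesssim1+G$ and $\MR_{a,\Sigma}\lesssim1+F+G$.

If $R_1\varphi<1$, then $\varphi<1$ and $\varphi\min\{G_2,G_3\}\lesssim1$. When $G_2\le G_3$, this means $T\varphi\lesssim1$, so $T\lesssim G_2$. When $G_3<G_2$, it means $d\varphi^2\lesssim1$, so $\sqrt d\lesssim G_3$; moreover $\sqrt L\lesssim\varphi^{-1/3}\le G_3$. In both cases $G\asymp\min\{T,\sqrt{d+L}\}$, and Theorem~\ref{thm:upper}(a) suffices.

\medskip\noindent\emph{Lower bounds.} All three regrets are at least $1$. In view of Theorem~\ref{thm:lower}(a), it remains to prove $\MR_\Sigma\gtrsim G$. Apply Theorem~\ref{thm:lower}(b) with $x=1$. The numerator is $\gtrsim j$ for all $j\ge1$, so by \eqref{eq:eps},
\[
1/\MR_\Sigma\lesssim\varphi/j+\sqrt{j/d}+j/T .
\]
Take $j=\lceil\varphi\min\{G_2,G_3\}\rceil$. Then
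\[
\frac\varphi j\le\frac1{\min\{G_2,G_3\}},\qquad \sqrt{\frac jd}\le\frac1{G_3}+\frac1{\sqrt d},\qquad \frac jT\le\frac1{G_2}+\frac1T .
\]
Hence $\MR_\Sigma\gtrsim\min\{T,G_2,G_3,\sqrt d\}$. This suffices if $L\le\max\{d,L_0\}$, where $L_0$ is a large universal constant. Otherwise $d\varphi\le Le^{-L}<1$ and $D=2(L-\log d)\asymp L$. Theorem~\ref{thm:lower}(c) with $x=1$ then gives $\MR_\Sigma\gtrsim\min\{\sqrt L,T\}\gtrsim G$.

\medskip\noindent\emph{Exact asymptotics.} Suppose that $R\to\infty$ and $R\varphi\to\infty$. Since $T\ge4R^2\varphi$, both $T$ and $T/\varphi$ tend to infinity. Thus $\kappa\to1$ and $\eps^2/T=o(\varphi)$. The upper bounds $(1+o(1))R$ follow from Theorems~\ref{thm:upper}(b) and~\ref{thm:reduce}(b).

For the lower bound, let $j$ be the largest integer strictly below $R\varphi$, and let $R'=j/\varphi$. Then $j\to\infty$, $R'<R$ and $R'\sim R$. By the minimality of $R$, inequality \eqref{eq:R} fails for $R'$ at some $x>0$. That is,
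\[
\log(1+x^2)>R'\big(2x\sqrt{j/d}+4x^2j/T\big).
\]
For this $x$ and $r_0=j(1+x^{-2})$, we obtain
\[
j+r_0\log(1+x^2)\ge R'\Big[\varphi+r_0\big(2x\sqrt{j/d}+4x^2j/T\big)\Big].
\]
We have $\lceil r_0\rceil\le(1+1/j)r_0$ and $2\log j+4=o(j)$, whatever the value of $x$. Theorem~\ref{thm:lower}(b) therefore gives $\MR_{a,\Sigma}\ge\MR_\Sigma\ge(1-o(1))R$. \qed

\section{Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}

We have $G_2\asymp\sigma/\sqrt T$ for $T\le\sigma$, and $G_2\asymp\sqrt\sigma$ for $T\ge\sigma$. Hence
\begin{equation}\label{eq:sup}
\sup_{T\ge1}\min\{T,G_2\}\asymp\sigma^{2/3}.
\end{equation}
Also $\varphi\gtrsim\sigma^{-2}$, so $L\le2\log\sigma+C$. These facts and Theorem~\ref{thm:main} give the upper bound on the order.

For the lower bound, take $T=\min\{\sqrt{d+\log\sigma},\sigma^{2/3}\}$. Then $\varphi\asymp T^2/\sigma^2\le\sigma^{-2/3}$, so $L\gtrsim\log\sigma$. Thus $\sqrt{d+L}\gtrsim T$ and $G_2\gtrsim T$. If $d\ge\log\sigma$, then $T^5=T^2T^3\le2d\sigma^2$. Otherwise $T^5\le(2\log\sigma)^{5/2}\lesssim\sigma^2$. In both cases $G_3\gtrsim T$, and so $G\gtrsim T$.

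Now fix $d$ and let $\sigma\to\infty$. Horizons $T\le(\log\sigma)^{1/4}$ have $\MR_\Sigma\lesssim T=o(\sqrt{\log\sigma})$. On all other horizons $\kappa\to1$ uniformly, and Theorems~\ref{thm:upper}(a) and~\ref{thm:reduce}(b) give $\MR_\Sigma\le(2c_0+o(1))\sqrt{\log\sigma}$.

Conversely, take $T=\log\sigma$ and a fixed $x>0$ in Theorem~\ref{thm:lower}(c). Then $D\sim4\log\sigma$, $\theta\to\infty$ and $\theta=o(T)$. Therefore
\[
\MR_\Sigma\ge(2-o(1))\sqrt{\log\sigma}\ \frac{\E\min\{1,x^2\zeta\}}x .
\]
Taking the supremum over $x$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:affine}}\label{app:affine}

\emph{Upper bound.} Use the Kalman filter for the prior with covariance $n^2\Gamma$ in each coordinate. The resulting strategy is affine. By \eqref{eq:KL} and \eqref{eq:prod}, the risk of the filter at $b=0$ is
\[
d\Big(\ell(n)-\frac n2\tanh n\Big)+\frac{\tanh n}{2n}\tr\Theta^2\le\frac{dn}2+\frac{\tr\Theta^2}{2n},
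\]
where we used $\ell(n)\le n\tanh n$. For $n=\sqrt{T\varphi}$, this is at most $\frac12G_2N$. The zero filter has risk $\frac12\tr\Theta^2\le\frac12TN$. Since $\varphi\le T$, we have $\min\{T,G_2\}\ge1$. Theorem~\ref{thm:reduce}(b) now gives $\MR_\Sigma^{\rm aff}\lesssim\min\{T,G_2\}$. If $T\varphi\to\infty$ and $T/\varphi\to\infty$, then $T\to\infty$, and the same theorem gives $\MR_\Sigma^{\rm aff}\le(1+o(1))G_2/2$.

\medskip\noindent\emph{Lower bound.} Let an affine strategy have worst-case regret $K<\infty$ at $b=0$. Consider the family $\Theta^2=(\eps^2+n^2)I$, $n\ge0$. Since $B$ and $\tilde V$ are independent and centered, $J/\sigma^2$ is an affine function of $n^2$ on this family. It is bounded by $KN$. Hence its value at $n=0$ is at most $Kd(\varphi+\eps^2/T)$, and letting $n\to\infty$ shows that its slope is at most $Kd/T$. By Theorem~\ref{thm:reduce}(a), for every $n$,
\[
\kappa\,d\,\ell(n)\le\frac{J_o}{\sigma^2}\le\frac J{\sigma^2}\le Kd\Big(\varphi+\frac{\eps^2}T+\frac{n^2}T\Big).
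\]
Take $n=\max\{1,\sqrt{T\varphi}\}$ and use \eqref{eq:eps}. This gives $K\gtrsim\min\{T,G_2\}$ in general, and $K\ge(1-o(1))G_2/2$ when $T\varphi\to\infty$ and $T/\varphi\to\infty$. The statement about the worst horizon follows from \eqref{eq:sup}. \qed

\begin{thebibliography}{99}
\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{Carruth} J. Carruth, M. F. Eggl, C. Fefferman, C. W. Rowley and M. Weber. Controlling unknown linear dynamics with bounded multiplicative regret. arXiv:2109.06350, 2021.
\bibitem{Duncan} T. E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19, 1970.
\bibitem{EM} Y. C. Eldar and N. Merhav. Robust linear estimation under a minimax MSE-ratio criterion. CCIT Report 449, Technion, 2003.
\bibitem{FGRW} C. L. Fefferman, B. Guill\'en Pegueroles, C. W. Rowley and M. Weber. Optimal control with learning on the fly: a toy problem. arXiv:2002.11578, 2020.
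\bibitem{FB} L.-B. Fiechtner and J. Blanchet. Distributionally robust regret in linear-quadratic control. arXiv:2612.17705, 2026.
\bibitem{GGFR} D. Gurevich, D. Goswami, C. L. Fefferman and C. W. Rowley. Optimal control with learning on the fly: system with unknown drift. arXiv:2202.03620, 2022.
\bibitem{Liu} Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.
\bibitem{Magill} D. T. Magill. Optimal adaptive estimation of sampled stochastic processes. \emph{IEEE Trans. Automat. Control} 10, 1965.
\bibitem{Mehra} R. K. Mehra. On the identification of variances and adaptive Kalman filtering. \emph{IEEE Trans. Automat. Control} 15, 1970.
\bibitem{NW} A. No and T. Weissman. Minimax filtering regret via relations between information and estimation. arXiv:1301.5096, 2013.
\bibitem{Oyman} \"O. Oyman, R. U. Nabar, H. B\"olcskei and A. J. Paulraj. Characterizing the statistical properties of mutual information in MIMO channels. \emph{IEEE Trans. Signal Process.} 51, 2003.
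\bibitem{Verdu} S. Verd\'u. Spectral efficiency in the wideband regime. \emph{IEEE Trans. Inform. Theory} 48, 2002.
\bibitem{Weissman} T. Weissman. The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\end{thebibliography}

\end{document}
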